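\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\QC}{\mathfrak{Q}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\U}{\,\mathrm{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\agm}{\operatorname{agm}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}

\title{Oracle-Free Complexity Bounds for Checking Continuous Stochastic Logic against Quantum Continuous-Time Markov Chains}
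\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Mei, Guan, Deng and Yu proved that continuous stochastic logic (CSL) is decidable over quantum continuous-time Markov chains. Their procedure makes a precision query of unknown cost. We remove that query for their logic, in which the probability of an until formula with $K$ disjoint time intervals is compared with a rational threshold. Equality with the threshold is shown to be decidable in randomized polynomial time, with no bound on $K$. Strict comparison reduces to PosSLP, the sign problem for arithmetic circuits, in time $\ell^{O(hK)}$, where $\ell$ is the input length and $h$ is the degree of the number field of the model. It therefore lies in the counting hierarchy when $K$ and $h$ are bounded, and in EXPSPACE in general. For unbounded $K$, the two problems are at least as hard as symbolic determinant identity testing and the sum-of-square-roots problem respectively, already for classical chains.
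\end{abstract}

\section{Introduction}

Model checking is increasingly applied to quantum programs, protocols and physical systems. A quantum continuous-time Markov chain (quantum CTMC) describes an open system with a finite classical control and a quantum register, which evolve together under a Lindblad master equation. Real-time requirements on the control can be written in continuous stochastic logic (CSL). The central construct is the formula
\[
 \mathcal{P}_{\sim c}\big(\Phi_0\U^{\I_1}\Phi_1\cdots\U^{\I_K}\Phi_K\big),
 \qquad {\sim}\in\{=,<,>\},
\]
which compares a rational number $c$ with the probability that a path goes through the phases $\Phi_0,\dots,\Phi_K$ on schedule.

The main theorem of Xu, Mei, Guan, Deng and Yu~\cite{XMG+25} is that such formulas are decidable. The probability is a linear combination of exponentials of algebraic numbers. The Lindemann--Weierstrass theorem detects whether it equals $c$; if it does not, one refines a numerical approximation until the sign of the difference appears. Two obstacles separate this argument from a complexity bound. First, it does not say when the refinement stops, and \cite{XMG+25} treats that step as an oracle. Second, the linear combination can have exponentially many terms in $K$, and its exponents can generate a field of exponential degree even when $K=1$. Thus the equality test is costly too.

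In this paper we keep the probability as a \textbf{matrix product} and never construct the field of its exponents. Galois symmetry takes the place of that field in two ways. Combined with the \textbf{Mahler measure}, it shows that a nonzero expression is likely to be visibly nonzero when its exponentials are replaced by suitable random numbers of modulus one. This gives the equality test. Combined with \textbf{Hermite's method}, it bounds the distance to the threshold. For bounded $K$ and bounded field degree, exponentially many bits suffice, and the \textbf{arithmetic--geometric mean} produces that many bits with polynomially many arithmetic operations.

\subsection{Related Work}

\paragraph{Checking on CTMC}
Aziz et al.~\cite{ASS+96} introduced CSL and proved it decidable for classical chains. Approximation algorithms were given by Baier et al.~\cite{BHH+03} for binary until formulas and by Zhang et al.~\cite{ZJN+12} for multiphase ones. The phase tracking in our Lemma~\ref{lem:product} follows \cite{ZJN+12,XMG+25}. Feng and Zhang~\cite{FZ17} used transcendence theory and linear algebra to turn the approximate algorithm for binary until into an exact one. We know of no earlier polynomial-space bound for exact comparison, even for binary until on classical chains.

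\paragraph{Checking on quantum CTMC}
Linear-time properties were studied in~\cite{XMG+21}. The model, the logic and the decidability theorem that we strengthen come from~\cite{XMG+25}.

\paragraph{Exact computation}
Explicit versions of the Lindemann--Weierstrass theorem were proved by Sert~\cite{Ser99} and Huang~\cite{Hua22}; see also Roy~\cite{Roy16}. The bounds of Sert and Huang pass through the field generated by all the exponents, whose degree can be $n!$ for one matrix of order $n$. Applied here, they ask for at least doubly exponentially many bits already when $K=1$. Our Lemma~\ref{lem:gap} is instead a quantitative form of the classical proof in~\cite[Theorem~1.4]{Bak75}.

Pairing a separation bound with a quadratically convergent iteration is Tiwari's idea~\cite{Tiw92}, which Allender et al.~\cite{ABK+09} connected with PosSLP. The iteration we use for the exponential is due to Salamin and Brent; see \cite{Bre76,BB87}. Zero testing by numerical evaluation at random conjugates goes back to Chen and Kao~\cite{CK00} and Bl\"omer~\cite{Blo98}; see also~\cite{BPS+21}. Our equality test adapts that idea to transcendental numbers.

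\paragraph{Contribution}
Consider formulas as above, with disjoint intervals and no nested probability operators, as in~\cite{XMG+25}. Let $\ell$ be the input length, and let $h$ be the degree of the real number field over which the model is given.
\begin{enumerate}
\item Checking $\mathcal{P}_{=c}$ is in coRP, with no bound on $K$ or $h$. It is in P for bounded $K$.
\item Checking $\mathcal{P}_{>c}$ or $\mathcal{P}_{<c}$ reduces to PosSLP in time $\ell^{O(hK)}$. It is in the counting hierarchy, and hence in PSPACE, for bounded $K$ and $h$. It is in EXPSPACE in general.
\item For unbounded $K$, even on classical chains, the first problem is at least as hard as symbolic determinant identity testing, and the second is at least as hard as the sum-of-square-roots problem.
\end{enumerate}

\paragraph{Organization}
Section~\ref{S2} collects the tools. Section~\ref{S3} describes the model and its probability space. Section~\ref{S4} proves the upper bounds (Theorem~\ref{thm:main}) and the lower bounds (Theorem~\ref{thm:lower}). Section~\ref{S5} discusses what remains open.

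\section{Preliminaries}\label{S2}

\subsection{Quantum Computing}
Fix a Hilbert space $\mathcal H$ of dimension $d$. We write $\LL^\dag$ for the adjoint of an operator, $[\cdot,\cdot]$ for the commutator and $\{\cdot,\cdot\}$ for the anticommutator. The Hermitian operators on $\mathcal H$ form a real vector space of dimension $d^2$. We use the real and imaginary parts of their entries as coordinates.

\subsection{Number Theory}
An algebraic number is encoded by its minimal polynomial and an isolating disk. In a number field given by a primitive element, the following take polynomial time: arithmetic, linear algebra, factoring a polynomial, adjoining one further algebraic number, and approximating an element to a number of bits given in unary \cite{Len83,Coh93}.

\begin{thm}[Lindemann--Weierstrass {\cite[Theorem~1.4]{Bak75}}]\label{thm:LW}
The exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.
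\end{thm}

An \emph{exponential sum} is a function $F(z)=\sum_j\beta_j\e^{\alpha_jz}$ with finitely many distinct algebraic $\alpha_j$ and nonzero algebraic $\beta_j$. This representation is unique. By Theorem~\ref{thm:LW}, $F(1)=0$ if and only if $F=0$. For an automorphism $\sigma$ of the field of algebraic numbers, put $F^\sigma(z)=\sum_j\sigma(\beta_j)\e^{\sigma(\alpha_j)z}$.

\begin{defi}\label{def:bounded}
Let $\K$ be a number field and $B\ge2$ an integer. The sum $F$ is \emph{$(m,B)$-bounded over $\K$} if
\begin{enumerate}
\item it has at most $m$ terms, and $F^\sigma=F$ whenever $\sigma$ fixes $\K$ pointwise;
\item for some positive integer $q\le B$, all $q\alpha_j$ and $q\beta_j$ are algebraic integers;
\item $\max_j|\sigma(\alpha_j)|\le B$ and $\sum_j|\sigma(\beta_j)|\le B$ for every $\sigma$.
\end{enumerate}
\end{defi}
\noindent The first condition implies that $F^\sigma$ depends only on the restriction of $\sigma$ to $\K$. The numbers $\alpha_j,\beta_j$ need not lie in $\K$.

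The \emph{Mahler measure} $\mm(P)$ of a nonzero Laurent polynomial $P(X_1,\dots,X_k)$ is the mean of $\log|P|$ over the torus $|X_1|=\dots=|X_k|=1$. If $\beta$ is the lexicographically leading coefficient of $P$, then Jensen's formula, applied to one variable after another, gives
\begin{equation}\label{eq:jensen}
 \mm(P)\ge\log|\beta|.
\end{equation}

\subsection{Arithmetic Circuits}
A \emph{circuit} is a straight-line program with operations $+,-,\times,/$ and constants in $\Q(\imath)$. PosSLP is the problem of deciding whether a division-free circuit with the single constant $1$ and no inputs computes a positive integer. The question whether an input-free circuit has an output with positive real part reduces to PosSLP, provided that it never divides by zero: one carries real parts, imaginary parts, numerators and denominators separately. Allender et al.~\cite{ABK+09} proved
\begin{equation}\label{eq:CH}
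 \mathrm{P}^{\mathrm{PosSLP}}\subseteq\mathrm{CH}\subseteq\mathrm{PSPACE},
\end{equation}
where CH is the counting hierarchy. The class coRP consists of the problems having a randomized polynomial-time algorithm that always accepts yes-instances and rejects no-instances with probability at least $1/2$.

For $0<|\zeta|\le1/2$ and $|\arg\zeta|\le\pi/8$, the sequences
\begin{equation}\label{eq:agm}
 X_0=1,\quad Y_0=\zeta,\qquad X_{j+1}=(X_j+Y_j)/2,\quad Y_{j+1}=\sqrt{X_jY_j},
\end{equation}
with principal square roots, have a common limit $\agm(\zeta)$. Uniformly in this region,
\begin{equation}\label{eq:gauss}
 \frac{\pi}{2\agm(\zeta)}
 =\sum_{i\ge0}\binom{2i}{i}^2\frac{\zeta^{2i}}{16^i}\Big(\log\frac1\zeta+d_i\Big)
 =\log\frac4\zeta+O(|\zeta|),
\end{equation}
with constants $0<d_i\le d_0=\log4$. For real $\zeta$ this is \cite[(19.8.5) and (19.12.1)]{DLMF}, and the series identity extends by analytic continuation.

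\section{Quantum Continuous-Time Markov Chain}\label{S3}

\begin{defi}
A \emph{quantum CTMC} $\QC$ consists of
\begin{itemize}
\item a finite set $S$ of classical states, labelled with atomic propositions;
\item a Hermitian operator $\HH_s$ on $\mathcal H$ for each $s\in S$;
\item a finite list of jump operators $\LL$ on $\mathcal H$, each with a source and a target in $S$;
\item initial positive semidefinite operators $\rho_s(0)$ with $\sum_s\tr\rho_s(0)=1$.
\end{itemize}
\end{defi}
\noindent This is the model of~\cite{XMG+25}, except that we also allow the source and the target of a jump operator to coincide. Put
\[
 \J_{s,s'}(\rho)=\sum_{\LL\colon s\to s'}\LL\rho\LL^\dag,\qquad
 \G_s(\rho)=-\imath[\HH_s,\rho]-\frac12\sum_{\LL\text{ with source }s}\{\LL^\dag\LL,\rho\}+\J_{s,s}(\rho).
\]
The Lindblad master equation is $\frac{d}{dt}\rho_s=\G_s\rho_s+\sum_{s'\ne s}\J_{s',s}\rho_{s'}$. Its flow preserves positivity and the total trace.

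A \emph{path} is a right-continuous function $\omega\colon[0,\infty)\to S$ with finitely many jumps in bounded time. The probability density of visiting exactly $s_0,\dots,s_k$ during $[0,t]$, with jumps at times $t_1<\dots<t_k$, is the trace of
\begin{equation}\label{eq:density}
 \e^{(t-t_k)\G_{s_k}}\,\J_{s_{k-1},s_k}\cdots\e^{(t_2-t_1)\G_{s_1}}\,\J_{s_0,s_1}\,\e^{t_1\G_{s_0}}\rho_{s_0}(0).
\end{equation}
These densities are nonnegative, and trace preservation makes them normalized and consistent as $t$ varies. They define a probability measure $\Pr$ on paths. Integrating over sojourn times gives the cylinder probabilities of~\cite{XMG+25}.

\paragraph{Encoding}
Matrices are written in full and rational numbers in binary. The real and imaginary parts of all entries are given in a real number field $\K=\Q(\mu)$ of degree $h$. In~\cite{XMG+25} the entries are given in a field $\Q(\mu_0)$ with $\mu_0$ complex. Passing to $\Q(\operatorname{Re}\mu_0,\operatorname{Im}\mu_0)$ converts that encoding to ours in polynomial time, with $h\le2(\deg\mu_0)^2$.

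A classical CTMC with rational rates and initial distribution has $d=h=1$. Indeed, a rate $a/b$ is realized by the jump operators $(1+\imath)^i/b$, where $2^i$ ranges over the terms of the binary expansion of $ab$.

\begin{exa}\label{ex1}
A driven qubit is watched by a detector. The classical states are \texttt{wait} and \texttt{click}. In \texttt{wait} the Hamiltonian is $|0\rangle\langle1|+|1\rangle\langle0|$, and the only jump operator, $2|1\rangle\langle1|$, leads to \texttt{click}. Start in \texttt{wait} with the qubit in $|0\rangle$. Without a jump, the unnormalized state vector at time $t$ is $\e^{-t}\big((1+t)|0\rangle-\imath t|1\rangle\big)$. Hence the detector clicks by time $t$ with probability $1-(1+2t+2t^2)\e^{-2t}$.
\end{exa}

\section{Checking Continuous Stochastic Logic}\label{S4}

\begin{defi}\label{def:csl}
A \emph{state formula} $\Phi$ is a Boolean combination of atomic propositions. A \emph{path formula} is
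\[
 \phi=\Phi_0\U^{\I_1}\Phi_1\cdots\U^{\I_K}\Phi_K,\qquad \I_k=(a_k,b_k],
\]
with rational endpoints $0=b_0\le a_1<b_1\le\dots\le a_K<b_K$, except that $b_K=\infty$ is allowed. A \emph{CSL formula} is $\mathcal P_{\sim c}(\phi)$ with $c\in[0,1]\cap\Q$ and ${\sim}\in\{=,<,>\}$.
\end{defi}

\begin{defi}
A path $\omega$ satisfies $\phi$ if there are $t_k\in\I_k$ ($1\le k\le K$) such that, with $t_0=0$, each $\Phi_{k-1}$ holds throughout $[t_{k-1},t_k)$ and $\Phi_K$ holds at $t_K$. We write $\Pr(\phi)$ for the probability of this event, and $\QC\models\mathcal P_{\sim c}(\phi)$ if $\Pr(\phi)\sim c$.
\end{defi}

Throughout, $\ell$ is the length of the input $(\QC,\phi,c)$. We put $n=3|S|d^2$ and $r=2K$.

\subsection{The Satisfaction Probability}

\begin{lem}\label{lem:product}
One can compute in polynomial time $n\times n$ matrices $A_j,R_j$ and vectors $u,v$ over $\K$ such that
\[
 \Pr(\phi)-c=u^\T\e^{A_r}R_r\cdots\e^{A_1}R_1v.
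\]
\end{lem}
\begin{proof}
A path satisfies $\phi$ if and only if the following hold:
\begin{enumerate}
\item[(a)] for every $k$, $\Phi_{k-1}$ holds throughout $[b_{k-1},a_k]$;
\item[(b)] for $k<K$, if $\Phi_{k-1}$ fails somewhere in $[a_k,b_k]$, then $\Phi_k$ holds from the first such failure up to $b_k$;
\item[(c)] $\Phi_K$ holds at some time in $[a_K,b_K]$, and $\Phi_{K-1}$ holds at all earlier times in that interval.
\end{enumerate}
Necessity follows from $a_k<t_k\le b_k$. For sufficiency, let $t_k$ ($k<K$) be the first failure in (b), or $b_k$ if there is none. Let $t_K$ be the first time in (c), moved slightly to the right if it equals $a_K$.

We check these conditions with a mode $w\in\{0,1,\bot\}$, initially $0$. Time is divided into the $r$ segments $[b_0,a_1],[a_1,b_1],\dots,[a_K,b_K]$. At the start of the $j$th segment, and after each jump within it, $w$ is replaced by $\delta_j(w,s)$, where $s$ is the current state. We set $\delta_j(\bot,s)=\bot$. For $w\ne\bot$, the value is given by the first applicable clause below, and is $\bot$ if none applies:
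\begin{itemize}
\item on $[b_{k-1},a_k]$: $0$ if $s\models\Phi_{k-1}$;
\item on $[a_k,b_k]$ with $k<K$: $0$ if $w=0$ and $s\models\Phi_{k-1}$; $1$ if $s\models\Phi_k$;
\item on $[a_K,b_K]$: $1$ if $w=1$ or $s\models\Phi_K$; $0$ if $s\models\Phi_{K-1}$.
\end{itemize}
Conditions (a)--(c) hold exactly when mode $1$ is reached in the last segment, where it is permanent. Jumps at the endpoints have probability zero and can be ignored.

On the $n$-dimensional space of Hermitian families $(\rho_{s,w})$, define
\[
 (R_j\rho)_{s,w}=\sum_{w'\colon\delta_j(w',s)=w}\rho_{s,w'},\qquad
 (\M_j\rho)_{s,w}=\G_s\rho_{s,w}+\sum_{s'\ne s}\ \sum_{w'\colon\delta_j(w',s)=w}\J_{s',s}\rho_{s',w'}.
\]
Let $A_j$ be $\M_j$ times the length of the $j$th segment, and let $v$ place $\rho(0)$ in mode $0$. Expand each $\e^{A_j}$ in its Dyson series with respect to the $\J$-terms. The $(s,w)$-component of $\e^{A_j}R_j\cdots\e^{A_1}R_1v$ is then the integral of \eqref{eq:density} over the path prefixes that finish segment $j$ in state $s$ and mode $w$. For finite $b_K$ it remains to take
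\[
 u^\T\rho=\sum_s\tr\rho_{s,1}-c\sum_{s,w}\tr\rho_{s,w}.
\]

If $b_K=\infty$, then $\Pr(\phi)$ is the limit of the probabilities for finite $b_K$, and so also their Ces\`aro limit. The semigroup $\e^{t\M_r}$ is bounded, because it preserves positivity and trace. Its Ces\`aro means therefore converge to the projection $\Pi$ onto $\ker\M_r$ along $\operatorname{im}\M_r$, which is computable over $\K$. Take $A_r=0$ and replace $R_r$ by $\Pi R_r$.
\end{proof}

For an eigenvalue $\lambda$ of $A_j$, let $\Pi_{j,\lambda}$ be the projection onto $\ker(A_j-\lambda)^n$ along $\operatorname{im}(A_j-\lambda)^n$. Put
\[
 C_{j,\lambda}=\sum_{i<n}\frac{(A_j-\lambda)^i}{i!}\,\Pi_{j,\lambda}R_j,
\]
and define
\begin{equation}\label{eq:F}
 F(z)=u^\T\Big(\sum_\lambda\e^{\lambda z}C_{r,\lambda}\Big)\cdots\Big(\sum_\lambda\e^{\lambda z}C_{1,\lambda}\Big)v.
\end{equation}
We call the eigenvalues and the entries of $u$, $v$ and the $C_{j,\lambda}$ the \emph{data} of $F$.

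\begin{lem}\label{lem:F}
We have $F(1)=\Pr(\phi)-c$. One can compute in polynomial time the data of $F$ and an integer $B$, at least as large as their moduli, such that $F$ is $(n^r,B)$-bounded over $\K$.
\end{lem}
\begin{proof}
The first claim follows from $\e^{A_j}R_j=\sum_\lambda\e^\lambda C_{j,\lambda}$. Each $C_{j,\lambda}$ is computed separately in $\K(\lambda)$, a field of degree at most $hn$. An automorphism $\sigma$ fixing $\K$ sends $C_{j,\lambda}$ to $C_{j,\sigma(\lambda)}$, so $F^\sigma=F$. Every exponent of $F$ is a sum of one eigenvalue from each $A_j$, so there are at most $n^r$ exponents.

Let $q_0$ be the product of the leading coefficients of the minimal integer polynomials of the data. Let $B_0\ge2$ be an integer bounding $q_0$ and the moduli of all conjugates of the data. Both can be taken of polynomial bit length. Fully expanded, \eqref{eq:F} has at most $n^{2r+1}$ summands, and the coefficient of each is a product of $r+2$ entries. Hence $q=q_0^{r+2}$ and $B=(nB_0)^{2r+2}$ meet Definition~\ref{def:bounded}.
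\end{proof}

\begin{exa}
In Example~\ref{ex1}, take $\phi=\texttt{wait}\U^{(0,1]}\texttt{click}$ and $c=1/3$. Then $F(z)=\frac23-5\e^{-2z}$ and $F(1)\approx-0.010$. Note that $z$ is not the physical time: the factor $1+2t+2t^2$ has been frozen at its value $5$. This freezing is what makes $F(1)=0$ equivalent to $F=0$ in general.
\end{exa}

\subsection{Deciding Equality}

We first need the rational linear relations among the eigenvalues. Computing such relations is also the subject of~\cite{Com25}. We claim no novelty for the next lemma and include its short proof.

\begin{lem}\label{lem:relations}
Given algebraic numbers $x_1,\dots,x_N$, each encoded separately, one can compute a basis of $\{y\in\Q^N:\sum_jy_jx_j=0\}$ in polynomial time.
\end{lem}
\begin{proof}
For the analysis only, take a Galois number field containing all $x_j$, with group $\Gamma$. Let $E_i$ be the average of the automorphisms that fix $x_i$. The form $\langle x,x'\rangle=\sum_{\sigma\in\Gamma}\sigma(x)\overline{\sigma(x')}$ is $\Gamma$-invariant, so $\langle x,x_i\rangle=\langle E_ix,x_i\rangle$. If $x=\sum_jy_jx_j$ and all $E_ix$ vanish, then $\langle x,x\rangle=0$, and hence $x=0$. The relations are therefore exactly the rational solutions of
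\[
 \sum_jy_jE_ix_j=0\qquad(1\le i\le N).
\]
The number $E_ix_j\in\Q(x_i)$ is the mean of the roots of the minimal polynomial of $x_j$ over $\Q(x_i)$. It is computable in polynomial time from the pair $x_i,x_j$. Writing the $i$th equation in the power basis of $\Q(x_i)$ gives a rational linear system of polynomial size.
\end{proof}

\begin{lem}\label{lem:zero}
Deciding whether $F=0$ is in $\mathrm{coRP}$. It can also be done deterministically in time $\ell^{O(K)}$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:relations} to the eigenvalues of all the $A_j$. Choose a maximal $\Q$-linearly independent subset, express the other eigenvalues in it, and divide the subset by a common denominator of the coordinates. This gives independent algebraic numbers $\xi=(\xi_1,\dots,\xi_k)$ and vectors $\nu(\lambda)\in\mathbb Z^k$ of polynomial bit length with $\lambda=\nu(\lambda)\cdot\xi$. Define the Laurent polynomial
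\begin{equation}\label{eq:P}
 P(X)=u^\T\Big(\sum_\lambda X^{\nu(\lambda)}C_{r,\lambda}\Big)\cdots\Big(\sum_\lambda X^{\nu(\lambda)}C_{1,\lambda}\Big)v.
\end{equation}
Then $F(z)=P(\e^{\xi_1z},\dots,\e^{\xi_kz})$. By independence, $P$ and $F$ have the same coefficients.

Suppose $F\ne0$. We first observe that $\mm(P)$ is the same for all representations of $F$ by a Laurent polynomial and a $\Q$-linearly independent tuple. Indeed, two such tuples together generate a free abelian group. Passing from either tuple to a basis of that group composes its polynomial with a surjective homomorphism of tori, and such a homomorphism preserves Haar measure.

Now take a Galois number field containing $\K$ and the data, with group $\Gamma$. For $\sigma\in\Gamma$, let $P^\sigma$ be obtained by applying $\sigma$ to the coefficients. It represents $F^\sigma$ with respect to the tuple $\sigma(\xi)$. A fraction $1/h$ of all $\sigma$ fix $\K$. For these, $F^\sigma=F$, and so $\mm(P^\sigma)=\mm(P)$. For the others, $\mm(P^\sigma)\le\log B$, since $|P^\sigma|\le B$ on the torus. If $\beta$ is the leading coefficient of $P$, then $q\beta$ is a nonzero algebraic integer, and \eqref{eq:jensen} gives
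\[
 \frac1h\,\mm(P)+\frac{h-1}h\log B
 \ \ge\ \frac1{|\Gamma|}\sum_{\sigma}\mm(P^\sigma)
 \ \ge\ \frac1{|\Gamma|}\sum_{\sigma}\log|\sigma(\beta)|
 \ \ge\ -\log B.
\]
Thus, for $X$ uniform on the torus, the nonnegative random variable $\log B-\log|P(X)|$ has mean at most $2h\log B$. By Markov's inequality, $|P(X)|\ge\tau:=B^{-4h}$ with probability at least $1/2$.

The algorithm takes $X_i=\e^{2\pi\imath\vartheta_i}$ with $\vartheta$ uniform in $[0,1)^k$ and evaluates \eqref{eq:P} within $\tau/3$. It reports $F=0$ when the result has modulus below $\tau/2$. The monomials $\e^{2\pi\imath\,\nu(\lambda)\cdot\vartheta}$ have modulus one, while $1/\tau$, the vectors $\nu(\lambda)$ and all partial products in \eqref{eq:P} are bounded by $2^{\poly(\ell)}$. Polynomially many bits of $\vartheta$, and polynomial working precision, therefore suffice. The answer is always right if $F=0$, and is right with probability at least $1/2$ otherwise.

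For the deterministic test, a Vandermonde argument shows that $F=0$ if and only if its first $n^r$ Taylor coefficients at $0$ vanish. The matrices $\sum_\lambda\lambda^iC_{j,\lambda}$ have entries in $\K$ and are obtained by taking traces from the fields $\K(\lambda)$. Multiplying the $r$ truncated series in \eqref{eq:F} takes time $\poly(\ell,n^r)$.
\end{proof}

\subsection{Deciding Strict Comparison}

The next lemma determines a sufficient precision. The degree of the field generated by the exponents does not occur in it.

\begin{lem}\label{lem:gap}
If an exponential sum $F\ne0$ is $(m,B)$-bounded over a number field of degree $h$, then
\[
 \log_2\frac1{|F(1)|}\le B^{25hm^{2h}}.
\]
\end{lem}
\begin{proof}
First let $h=1$. We may assume that $F=\sum_{j=1}^m\beta_j\e^{\alpha_jz}$ has exactly $m$ terms. Every automorphism permutes the pairs $(\alpha_j,\beta_j)$. Consequently
\[
 b=\prod_iq\beta_i\qquad\text{and}\qquad\Delta=\prod_{i\ne j}(q\alpha_i-q\alpha_j)
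\]
are nonzero rational integers, with $|b|\le B^{2m}$ and $|\Delta|\le B^{3m^2}$. Choose a prime $p$ with $B^{7m^2}<p\le2B^{7m^2}$. It divides none of $q,b,\Delta$. Set
\[
 g_i(x)=\frac{\prod_j(qx-q\alpha_j)^p}{qx-q\alpha_i},\qquad
 G_i=\sum_{k\ge0}g_i^{(k)},\qquad
 T_i=\frac1{(p-1)!}\sum_jq\beta_jG_i(\alpha_j).
\]
The derivative $g_i^{(k)}(\alpha_j)$ is $k!$ times an algebraic integer. It vanishes for $k<p$, except when $(j,k)=(i,p-1)$. Hence $T_i$ is an algebraic integer, and
\[
 T_i\equiv q\beta_i\,q^{p-1}\prod_{j\ne i}(q\alpha_i-q\alpha_j)^p\pmod p.
\]
Automorphisms permute the $T_i$, so $\prod_iT_i$ is a rational integer. It is congruent to $bq^{m(p-1)}\Delta^p$ modulo $p$ and is therefore nonzero. Fix $i$ with $|T_i|\ge1$.

Since $(\e^{-x}G_i)'=-\e^{-x}g_i$, integration along segments gives
\begin{equation}\label{eq:hermite}
 T_i=\frac{qG_i(0)}{(p-1)!}F(1)-\frac q{(p-1)!}\sum_j\beta_j\int_0^{\alpha_j}\e^{\alpha_j-x}g_i(x)\,dx.
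\end{equation}
For $|x|\le B$ we have $|g_i(x)|\le B^{3mp}$. Also $(p-1)!\ge(p/6)^p$ and $2B^3\e^B\le B^p$. The modulus of the last term of \eqref{eq:hermite} is thus at most
\[
 \frac{B^3\e^BB^{3mp}}{(p-1)!}\le\frac12\Big(\frac{6B^{3m+1}}p\Big)^p\le\frac12.
\]
The moduli of the coefficients of $g_i$ sum to at most $B^{3mp}$, so $|G_i(0)|\le(mp)!\,B^{3mp}\le p^{3mp}$. It follows that
\begin{equation}\label{eq:rational}
 |F(1)|\ge\frac1{2Bp^{3mp}}\ge p^{-4mp}\ge2^{-p^3}\ge2^{-B^{24m^2}}.
\end{equation}

For general $h$, let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_h$ extend the $h$ embeddings of the field. The product $\prod_iF^{\sigma_i}$ is a nonzero entire function, and it is $(m^h,B^h)$-bounded over $\Q$. Moreover $|F^{\sigma_i}(1)|\le B\e^B\le2^{3B}$. Applying \eqref{eq:rational} to the product yields
\[
 \log_2(1/|F(1)|)\le B^{24hm^{2h}}+3hB\le B^{25hm^{2h}}.\qedhere
\]
\end{proof}

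To attain this precision we put the Salamin--Brent method in the form of a circuit, with no rounding and no branching.

\begin{lem}\label{lem:exp}
Given $t\ge1$, one can construct in time $\poly(t)$ a circuit that, on every complex input $z$ with $|z|\le1/20$, never divides by zero and returns $\e^z$ within $2^{-2^t}$.
\end{lem}
\begin{proof}
Let $s$ exceed $t$ by a sufficiently large absolute constant. Put $\eps_j=2^{-2^{s-j}}$ and $\eps=\eps_0$. The numbers $\eps_0,\dots,\eps_s$ are obtained from $1/2$ by repeated squaring, and $1/2\le\eps_j<1$ for $j\ge s$. All implied constants below are absolute. We use the inequality
\begin{equation}\label{eq:cayley}
 \Big|\frac{1-\zeta}{1+\zeta}\Big|^2=1-\frac{4\operatorname{Re}\zeta}{|1+\zeta|^2}\le1-\frac1{2R}
 \qquad\text{if }|\arg\zeta|\le\frac\pi3\text{ and }\frac1R\le|\zeta|\le R.
\end{equation}

\emph{The mean.} Let $|x-1|\le1/8$ and run \eqref{eq:agm} from $Y_0=\eps x$. All terms lie in the unit disk and in the sector $|\arg|\le\pi/8$, where $|X+Y|\ge\max(|X|,|Y|)$. By induction,
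\begin{equation}\label{eq:sizes}
 2^{-j}\le|X_j|\le1,\qquad 2^{-j-1}\le|Y_j|/\eps_j\le2.
\end{equation}
The quotients $\kappa_j=(X_j-Y_j)/(X_j+Y_j)$ satisfy
\[
 |\kappa_{j+1}|=\Big|\frac{X_j-Y_j}{X_j+Y_j+2Y_{j+1}}\Big|^2\le|\kappa_j|^2.
\]
By \eqref{eq:cayley} and \eqref{eq:sizes}, $|\kappa_s|\le1-2^{-O(s)}$. Hence $|\kappa_J|\le\eps^4$ for some $J=O(s)$ independent of $x$. Since $|X_{j+1}-X_j|\le|\kappa_j|$, we obtain $|X_J-\agm(\eps x)|\le2\eps^4$.

\emph{The square roots.} Suppose that $j<J$ and that $X_j,Y_j$ have been computed with relative error at most $\delta_j\le1/10$. The arithmetic and geometric means of the computed values then have relative error at most $2\delta_j$. Let $W$ be the product of the computed values. Approximate $\sqrt W$ by iterating $y\mapsto(y+W/y)/2$ from $y=\eps_{\min(j+1,s)}$. Each step squares the quotient $(y-\sqrt W)/(y+\sqrt W)$. Its initial modulus is at most $1-2^{-O(s)}$, again by \eqref{eq:cayley} and \eqref{eq:sizes}. So no iterate vanishes, and $O(s)$ steps give relative error $\eps^4$.

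We may thus take $\delta_0=0$ and $\delta_{j+1}=2\delta_j+2\eps^4$, and all these errors are at most $2^{J+1}\eps^4\le1/10$. As $|X_J|\ge2^{-J}$, a circuit of size $O(s^2)$ computes $1/\agm(\eps x)$ with error $O(\eps)$.

\emph{The logarithm.} Let $D(x)$ be the computed value of $1/\agm(\eps)-1/\agm(\eps x)$. By \eqref{eq:gauss}, $D(x)=\frac2\pi\log x+O(\eps)$. With $\eta=\eps_1=\sqrt\eps$, this gives $D(1+\eta)/\eta=\frac2\pi+O(\eta)$. Therefore
\[
 \operatorname{Log}(x):=\frac{\eta D(x)}{D(1+\eta)}=\log x+O(\eta)\qquad(|x-1|\le1/8).
\]

\emph{The exponential.} Iterate $x_{i+1}=x_i(1+z-\operatorname{Log}(x_i))$ from $x_0=1$. Suppose $x_i=\e^{z+w_i}$ with $|w_i|\le1/20$, as holds for $w_0=-z$. Then $|x_i-1|\le1/8$, and we can take $w_{i+1}=w_i+\log(1-w_i+O(\eta))$. Hence $|w_{i+1}|\le|w_i|^2+O(\eta)\le1/20$. After $s$ steps the error is $O(\eta)$, which is below $2^{-2^t}$.
\end{proof}

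\begin{lem}\label{lem:approx}
Given $t\ge1$, one can construct in time $\poly(\ell,t)$ an input-free circuit that never divides by zero and whose value is within $2^{-2^t}$ of $\Pr(\phi)-c$.
\end{lem}
\begin{proof}
Let $g=\lceil\log_2(40B)\rceil$. By \eqref{eq:F}, $F(1)$ is the value of an integer polynomial at the numbers $\e^{\lambda/2^g}$ and the entries of $u,v,C_{j,\lambda}$. This polynomial has a circuit of size $\poly(\ell)$, which squares each $\e^{\lambda/2^g}$ a total of $g$ times and then multiplies the matrices. Its degree and the sum of the moduli of its coefficients are at most $2^{\poly(\ell)}$, and its arguments have modulus at most $B$. Its Lipschitz constant within distance $1$ of these arguments is therefore at most $2^{2^{\poly(\ell)}}$. So it suffices to approximate the arguments within $O(2^{-2^{t'}})$ for some $t'=t+\poly(\ell)$.

Each datum $\alpha$ is a simple root of an integer polynomial $f$ of polynomial size. We have $|f'(\alpha)|\ge2^{-\poly(\ell)}$, and $|f''|\le2^{\poly(\ell)}$ within distance $1$ of $\alpha$. Newton's iteration, started from an approximation with $\poly(\ell)$ correct bits, thus has error at most $2^{-2^{t'}}$ after $t'$ steps. Finally, apply Lemma~\ref{lem:exp} to the resulting approximations of the numbers $\lambda/2^g$, which have modulus at most $1/20$.
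\end{proof}

\begin{thm}\label{thm:main}
Consider a quantum CTMC over a real number field of degree $h$ and a CSL formula $\mathcal P_{\sim c}(\phi)$ as in Definition~\ref{def:csl}, with $K$ intervals and total input length $\ell$.
\begin{enumerate}
\item Deciding $\QC\models\mathcal P_{=c}(\phi)$ is in $\mathrm{coRP}$, with $K$ and $h$ part of the input. It is also possible in deterministic time $\ell^{O(K)}$.
\item If $\Pr(\phi)\ne c$, then $|\Pr(\phi)-c|\ge2^{-2^E}$ for an explicit integer $E\le\ell^{O(hK)}$.
\item Deciding $\QC\models\mathcal P_{>c}(\phi)$, or $\QC\models\mathcal P_{<c}(\phi)$, many-one reduces to $\mathrm{PosSLP}$ in time $\ell^{O(hK)}$. These problems are in $\mathrm{CH}\subseteq\mathrm{PSPACE}$ for bounded $K$ and $h$, and in $\mathrm{EXPSPACE}$ in general.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:F} and Theorem~\ref{thm:LW}, $\Pr(\phi)=c$ if and only if $F=0$. So (1) follows from Lemma~\ref{lem:zero}. Lemma~\ref{lem:gap} with $m=n^{2K}$ gives (2), with
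\[
 E=25h\,n^{4hK}\lceil\log_2B\rceil.
\]

For (3), compute $\theta=2^{-2^E}$ by a circuit with $E$ squarings. Lemma~\ref{lem:approx} with $t=E+1$ gives a circuit whose value $y$ is within $\theta/4$ of $\Pr(\phi)-c$. By (2), $\operatorname{Re}y\ge3\theta/4$ if $\Pr(\phi)>c$, and $\operatorname{Re}y\le\theta/4$ otherwise. Thus
\[
 \Pr(\phi)>c\iff\operatorname{Re}(y-\theta/2)>0.
\]
For the opposite comparison, replace $y$ by $-y$. The memberships follow from \eqref{eq:CH} and $\ell^{O(hK)}\le2^{\poly(\ell)}$.
\end{proof}

\paragraph{Complexity}
The running times above count bit operations, with rates and time bounds in binary. If rational arithmetic has unit cost, the proof decides every CSL formula in $\ell^{O(hK)}$ operations, with no oracle.

For classical chains one may also use $\mathcal P_{\sim c}(\phi)$ as a state formula, true in $s$ when the chain started in $s$ satisfies it. Evaluating subformulas from the inside out takes at most two comparisons per state and operator, which gives the following.

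\begin{cor}
For classical CTMCs with rational data, exact checking of arbitrarily nested formulas of this kind is in $\mathrm P^{\mathrm{PosSLP}}\subseteq\mathrm{CH}$, provided that the number of intervals in each until formula is bounded.
\end{cor}

\subsection{Lower Bounds}

For a square matrix $C$, write $f(C)=\sum_{i\ge0}C^i/(2i)!$. For scalars, $f(x)=\cosh\sqrt x$. Let $e_1$ be the first standard basis vector.

\begin{lem}\label{lem:embed}
Given rational square matrices $C_1,\dots,C_k$ of the same order and a rational vector $u$, one can construct in polynomial time a classical CTMC with rational data and a path formula $\phi$ such that $\Pr(\phi)-1/3$ is a positive multiple of
\[
 Z=u^\T f(C_k)\cdots f(C_1)e_1.
\]
\end{lem}
\begin{proof}
If $C^2=0$, then $f(C)=I+C/2$. So one factor can add any rational multiple of one coordinate to another. Append a coordinate that is initially zero, and at the end add to it $u_i-1$ times coordinate $i$, for each $i$. This reduces the lemma to the case $u=(1,\dots,1)^\T$.

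Choose an integer $R\ge1$ such that $R^2$ bounds all absolute column sums of the $C_j$. Write $C_j=C_j^+-C_j^-$ with nonnegative matrices. By adding equal amounts to their diagonals, make every column of $C_j^++C_j^-$ sum to $R^2$.

The main part of the chain has states $(j,i,\epsilon)$, where $0\le j\le k$ is a layer, $i$ is a coordinate and $\epsilon\in\{+,-\}$. For $j\ge1$ it has the transitions
\[
 (0,i,\epsilon)\xrightarrow{\,1\,}(j,i,\epsilon),\qquad
 (j,i,\epsilon)\xrightarrow{C_j^+[i',i]}(0,i',\epsilon),\qquad
 (j,i,\epsilon)\xrightarrow{C_j^-[i',i]}(0,i',-\epsilon).
\]
Further transitions to an unlabelled sink bring every exit rate up to $\Lambda=k+R^2$. Layer $0$ is labelled \texttt{core}, layer $j\ge1$ is labelled $\texttt{layer}_j$, and the states $(0,i,+)$ are also labelled \texttt{goal}. Take $K=2k+1$, the intervals $\I_l=((l-1)/2,l/2]$, and
\[
 \Phi_{2j}=\texttt{core}\ \ (0\le j\le k),\qquad
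 \Phi_{2j-1}=\texttt{core}\vee\texttt{layer}_j\ \ (1\le j\le k),\qquad
 \Phi_K=\texttt{goal}.
\]
A path of the main part satisfies $\phi$ exactly when it is in layer $0$ at times $0,1,\dots,k$, stays in layers $0$ and $j$ during $[j-1,j]$, and is in a goal state at time $k$. Necessity follows from $t_l\le l/2<t_{l+1}$ and the absence of transitions within layer $0$. For sufficiency, take $t_{2j}=j$ and $t_{2j+1}$ slightly larger than $j$.

During $[j-1,j]$, consider the probability mass of the paths that have met these conditions so far. In layers $0$ and $j$, the differences between the $+$ and $-$ masses, and the total masses of the two layers, evolve with the respective generators
\[
 \begin{pmatrix}-\Lambda I&C_j\\ I&-\Lambda I\end{pmatrix}
 \qquad\text{and}\qquad
 \begin{pmatrix}-\Lambda&R^2\\1&-\Lambda\end{pmatrix}.
\]
The upper left blocks of their exponentials are $\e^{-\Lambda}f(C_j)$ and $\e^{-\Lambda}\cosh R$. Starting from $(0,1,+)$, the formula therefore has probability $\frac12(W+\e^{-\Lambda k}Z)$, where
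\[
 W=\e^{-\Lambda k}\cosh^kR=\sum_{i=0}^k2^{-k}\binom ki\e^{-\gamma_i},\qquad
 \gamma_i=\Lambda k+(2i-k)R>0.
\]

To cancel $W$, add states $y_0,\dots,y_k$ labelled \texttt{core}. From $y_i$ there is one transition, of rate $\gamma_i/(k+\frac12)$, to an absorbing state labelled \texttt{core} and \texttt{goal}. Starting from $y_i$, the formula has probability $1-\e^{-\gamma_i}$. Give initial mass $\frac23$ to $(0,1,+)$ and $\frac13\,2^{-k}\binom ki$ to $y_i$. Then
\[
 \Pr(\phi)=\tfrac13(W+\e^{-\Lambda k}Z)+\tfrac13(1-W)=\tfrac13+\tfrac13\e^{-\Lambda k}Z.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:lower}
For classical CTMCs with rational data and unbounded $K$, there are polynomial-time many-one reductions
\begin{enumerate}
\item to checking $\mathcal P_{=1/3}(\phi)$, from deciding whether a matrix of rational affine forms has identically zero determinant;
\item to checking $\mathcal P_{>1/3}(\phi)$, from deciding $\sum_{j=1}^k\sqrt{x_j}>y$ for positive integers $x_1,\dots,x_k,y$ in binary.
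\end{enumerate}
\end{thm}
\begin{proof}
(1) The determinant has an efficiently constructible algebraic branching program~\cite{MV97}. Using one coordinate per vertex and per edge, we can evaluate it from $e_1$ by two kinds of steps: adding a rational multiple of one coordinate to another, and multiplying a coordinate by a variable. The first kind is a factor $f(C)$, as noted above. Substitute $\cosh\sqrt{p_i}$ for the $i$th variable, where $p_i$ is the $i$th prime. The second kind then becomes $f(C)$ for a diagonal $C$ with the single nonzero entry $p_i$. The numbers $\sqrt{p_i}$ are $\Q$-linearly independent, so the substituted values are algebraically independent by Theorem~\ref{thm:LW}. Hence the determinant vanishes identically exactly when the resulting $Z$ is zero, and Lemma~\ref{lem:embed} applies.

(2) Put $V=y+\sum_jx_j$ and $T=2^kV$. Take $u=(-y,1)^\T$ and
\[
 C_j=\begin{pmatrix}T^2x_j&0\\2Tx_j&T^2x_j\end{pmatrix},
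 \qquad\text{so that}\qquad
 f(C_j)=\cosh(T\sqrt{x_j})\begin{pmatrix}1&0\\\sqrt{x_j}\tanh(T\sqrt{x_j})&1\end{pmatrix}.
\]
Then $Z$ has the sign of $\sum_j\sqrt{x_j}\tanh(T\sqrt{x_j})-y$. This is negative if $\sum_j\sqrt{x_j}\le y$. Otherwise $\sum_j\sqrt{x_j}-y$ is a positive algebraic integer of degree at most $2^k$ whose conjugates have modulus at most $V$, so it is at least $V^{1-2^k}$. The factors $\tanh$ lower it by at most $2V\e^{-2T}<V^{1-2^k}$. Thus $Z>0$, and Lemma~\ref{lem:embed} applies again.
\end{proof}

\section{Concluding Remarks}\label{S5}

We have replaced the oracle in the decision procedure of~\cite{XMG+25} by explicit complexity bounds. Equality with a threshold is decidable in randomized polynomial time for any number of phases, and a deterministic polynomial-time algorithm would derandomize symbolic determinant identity testing. Strict comparison is in the counting hierarchy when the number of phases and the degree of the field are bounded.

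The bounds for strict comparison are not known to be tight. Our lower bound needs an unbounded number of phases, and in that case our upper bound is only an exponential-time reduction to PosSLP. The loss is confined to Lemma~\ref{lem:gap}. If its right-hand side could be replaced by $\exp(\poly(h,\log m,\log B))$, the rest of the proof would place the whole logic in the counting hierarchy.

\end{document}
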